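# Efficient nonparametric regression in random design with short-range correlated errors of unknown covariance

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Local polynomial regression with short-range correlated errors is usually treated as a problem of bandwidth choice. We show that in random design the estimator itself wastes information, and we determine how much. The design is an independent sample on a $d$-dimensional cube and the correlation range is of the order of the spacing between points. The error spectral density is positive with a uniformly continuous logarithm, as in Matérn and continuous-time autoregressive models, and no nugget is needed.

We identify the efficient noise level and prove that it is strictly below that of local polynomial regression, by a factor that can be arbitrarily large. Under a fourth moment condition, it is attained by a transformation of the data that uses neither the covariance nor the design density. This gives one estimator that attains, in probability, the exact Gaussian minimax bound on every periodic Sobolev ball of smoothness $s>d/2$. For Gaussian errors, a Lipschitz design density and further conditions on the spectral density, the experiment is asymptotically equivalent to white noise at the efficient level when $s>\max(d/2,d^2/4)$. This threshold is sharp for $d\le2$.

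*Some key words:* Adaptive estimation; Asymptotic equivalence; Correlated errors; Local polynomial regression; Pinsker constant; Random design.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent points with density $f$ on $\Omega=[0,1]^d$, write $X$ for the whole design, and suppose that

$$Y_i=m(X_i)+e_i,\qquad E(e_i\mid X)=0,\qquad \operatorname{cov}(e_i,e_j\mid X)=\gamma\{n^{1/d}(X_i-X_j)\}+\tau^2\,1(i=j).\tag{1}$$

Here $\gamma$ is a continuous covariance function, the nugget $\tau^2$ may be zero, and the law of $(X,e)$ does not depend on $m$. The factor $n^{1/d}$ keeps the correlation range comparable with the distance between neighbouring points. Equivalently, a fixed error field is sampled on a growing domain. Put $\sigma^2=\gamma(0)+\tau^2$ and $\rho_c=\sigma^{-2}\int\gamma$.

De Brabanter et al. (2018) studied this setting, mainly for $d=1$. They showed that the asymptotic variance of the local polynomial estimator at $x$ is proportional to $V_0\{f(x)\}$, where

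$$V_0(\lambda)=\sigma^2(\lambda^{-1}+\rho_c),\tag{2}$$

and they proposed a bandwidth selector that needs no model for the correlation. Opsomer et al. (2001) review earlier work. Francisco-Fernández & Opsomer (2005) and Kurisu & Matsuda (2022) treat spatial designs, and Liu & Kong (2025) allow longer correlation ranges. The local polynomial estimators in these papers use the same weights as for independent errors. On a regular grid this is justified, because least squares is then asymptotically efficient for a mean (Grenander, 1954). For random locations, (2) also governs the variance of the sample mean (Garner & Politis, 2013), and ordinary and generalized least squares have been compared numerically (Paciorek, 2010). We know of no efficiency bound for $m$ in (1), even with $\gamma$ known.

Sharp results exist in neighbouring models. For independent errors, Efromovich & Pinsker (1996) found the minimax constant, and Brown et al. (2002) and Reiß (2008) proved equivalence to white noise in random design. The equivalence results of Carter (2009), Schmidt-Hieber (2014) and Dette & Kroll (2022) for dependent errors concern equispaced designs. Xiao et al. (2003) gain efficiency by prewhitening, but their errors are correlated through the time index and not through the covariate. Bachoc (2014) derived the limiting information about covariance parameters on perturbed grids, whose points stay a fixed distance apart. In (1) points come arbitrarily close, so without a nugget the covariance matrix is nearly singular.

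We ask what accuracy is possible in (1), and whether it can be reached without knowing the correlation. For short-range covariances whose spectral density has a uniformly continuous logarithm, we answer both questions. The efficient noise level is $V\{f(x)\}$, where $1/V(\lambda)$ is the information per unit volume in a Poisson sample of intensity $\lambda$, and $V<V_0$ for every covariance in this class (Theorem 1). Under a fourth moment condition and Sobolev smoothness above $d/2$, this level is attained without knowledge of $\gamma$, $\tau$ or $f$ (Theorem 3). On periodic Sobolev balls and for Gaussian errors, no estimator does better in the minimax sense, even one that knows all three (Theorem 4). For Gaussian errors and under stronger regularity conditions, $V$ describes the whole experiment (Theorem 2).

The main tool is a deterministic lemma for smooth spectral densities. One more observation adds a bounded and localized amount of information about a slowly varying mean, however close it lies to the other observations.

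## 2. ESTIMATOR AND ASSUMPTIONS

Write $T_i=n^{1/d}X_i$ and $\langle t\rangle=1+\|t\|$, and let

$$\ell=\lceil\exp\{(\log n)^{1/2}\}\rceil,\qquad \delta=1/\log n,\qquad k=\lceil n^{1/d}/\ell\rceil,\qquad q=\lfloor d/2\rfloor .$$

Thus $\ell$ grows faster than every power of $\log n$ and more slowly than every power of $n$. We replace the data by $k^d$ pseudo-observations on a regular grid, in two steps.

First we estimate the variogram. For $z\in\mathbb Z^d$ with $\|z\|_\infty\le\ell^2$, let $P_z$ be the set of ordered pairs $i\ne j$ with $\|T_i-T_j-z/\ell\|_\infty<1/(2\ell)$. Let $\hat u_z$ be the average of $(Y_i-Y_j)^2/2$ over $P_z$. Draw one uniform variable $U$ on $[0,1]$, independently of the data, and round:

$$\tilde u_z=\ell^{-d-1}\lfloor\ell^{d+1}\hat u_z+U\rfloor .$$

Discretizing a preliminary estimator is a device of Le Cam (Le Cam & Yang, 2000). The random offset, as in Impagliazzo et al. (2022), makes the result insensitive to the errors with high probability.

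Second, divide $\Omega$ into $k^d$ equal cubes $\Omega_b$ with centres $x_b$. On the scale of the $T_i$ each has side $\ell'=n^{1/d}/k\le\ell$. Its core is the concentric cube of side $\ell'-\ell'^{1/2}$. For the observations $Y_{(b)}$ in that core, define a matrix $\hat\Sigma_b$ as follows. With $z^*=(\ell^2,0,\dots,0)$, the diagonal entries are $\tilde u_{z^*}+\delta$, and the entry for $(i,j)\in P_z$ is $\tilde u_{z^*}-\tilde u_z$.

Let $F_b$ be the design matrix of the polynomials of degree at most $q$, in a basis that starts with the constant 1 and is orthonormal for the uniform distribution on $\Omega_b$. With $\varepsilon_1=(1,0,\dots,0)^T$, put

$$Z_b=\varepsilon_1^T(F_b^T\hat\Sigma_b^{-1}F_b)^{-1}F_b^T\hat\Sigma_b^{-1}Y_{(b)},\qquad \hat v_b=\varepsilon_1^T(F_b^T\hat\Sigma_b^{-1}F_b)^{-1}\varepsilon_1,\tag{3}$$

and set undefined quantities to zero. So $Z_b$ is a generalized least squares estimate of the average $\bar m_b$ of $m$ over $\Omega_b$, and $\hat v_b$ is its nominal variance.

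Let $g(\omega)=\int\exp(-\mathrm i\omega^Tt)\gamma(t)\,dt$ be the spectral density, and let $\|\cdot\|_F$ be the Frobenius norm. We use the following assumptions.

*Assumption 1.* The density $f$ is continuous and positive on $\Omega$.

*Assumption 2.* For some $a\in(0,1]$ and $C<\infty$, $|\gamma(t)|\le C\langle t\rangle^{-d-a}$ and $|\gamma(t)-\gamma(t')|\le C\|t-t'\|^a$.

*Assumption 3.* The function $g$ is positive and $\log g$ is uniformly continuous.

*Assumption 4.* The function $g$ is positive and infinitely differentiable, and each partial derivative of $\log g$ of order at least one is bounded.

*Assumption 5.* For some $\kappa<\infty$, with probability tending to one, $\operatorname{var}(e^TAe\mid X)\le(\log n)^\kappa\|A\|_F^2$ for all symmetric $A$.

None of the constants need be known. Assumption 4 strengthens Assumption 3, and among the theorems only Theorem 2 requires it. Assumptions 2 to 4 hold for all Matérn covariances, including the exponential, for stationary continuous-time autoregressions, and for sums of these. The rational quadratic covariance on the line satisfies Assumptions 2 and 3.

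Under Assumptions 1 and 2, the covariance matrix $\Sigma$ of $e$ has norm $O(\log n)$ with probability tending to one. Assumption 5 then holds for Gaussian errors, and more generally under Assumption 10 of De Brabanter et al. (2018) read conditionally on $X$, since in both cases $\operatorname{var}(e^TAe\mid X)=2\operatorname{tr}(A\Sigma A\Sigma)$. Throughout, Gaussian means Gaussian given $X$.

## 3. MAIN THEORETICAL RESULTS

For a finite set $\Pi\subset\mathbb R^d$, let $\Sigma_\Pi$ have entries $\gamma(y-y')+\tau^21(y=y')$ for $y,y'\in\Pi$. Let $\phi_\Pi$ be the vector of values of a function $\phi$ on $\Pi$, and put

$$J_\Pi(\phi)=\phi_\Pi^T\Sigma_\Pi^{-1}\phi_\Pi,\qquad J_\emptyset=0 .$$

For Gaussian errors this is the Fisher information for a shift of the mean in direction $\phi$. The theorems are proved in the Supplementary Material below.

**THEOREM 1.** *Let Assumptions 2 and 3 hold, and let $\Pi_L$ be a Poisson process of intensity $\lambda>0$ on $[0,L]^d$. Then*

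$$I(\lambda)=\lim_{L\to\infty}L^{-d}E\,J_{\Pi_L}(1)$$

*exists and is finite, positive and continuous in $\lambda$. Its reciprocal $V=1/I$ satisfies*

$$V(\lambda)<V_0(\lambda)\qquad\text{for every }\lambda>0 .$$

The inequality is strict because the row sums of the covariance matrix fluctuate in a random design, and smooth weights ignore this. Section 5 shows that $V/V_0$ can be arbitrarily small.

Let $\Theta(s,R)$ be the periodic Sobolev ball of real functions $m(x)=\sum_{j\in\mathbb Z^d}\theta_j\exp(2\pi\mathrm ij^Tx)$ with $\sum_j\langle j\rangle^{2s}|\theta_j|^2\le R^2$, where $R>0$. Two sequences of experiments are asymptotically equivalent if each can be turned into the other by a randomization not depending on $m$, with total variation error tending to zero uniformly in $m$.

**THEOREM 2.** *Let the errors be Gaussian, let Assumptions 1, 2 and 4 hold, and let $f$ be Lipschitz. Regard $\gamma$, $\tau$ and $f$ as known. Suppose that $s>\max(d/2,d^2/4)$, and that either $\tau>0$ or $\inf_\omega\langle\omega\rangle^{2\max(s,d)}g(\omega)>0$. Then, for $m\in\Theta(s,R)$, model (1) is asymptotically equivalent to observing*

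$$d\mathcal Y(x)=m(x)\,dx+n^{-1/2}V\{f(x)\}^{1/2}\,dW(x),\qquad x\in\Omega,\tag{4}$$

*where $dW$ is standard Gaussian white noise. For $0<s\le d/2$ the two experiments are not asymptotically equivalent.*

For the exponential covariance the tail condition on $g$ always holds. In one or two dimensions, equivalence then holds if and only if $s>d/2$, with or without a nugget.

The next theorem shows that the pseudo-observations (3) have the noise level of (4), although they use none of $\gamma$, $\tau$ and $f$. Periodicity is not needed. We write $\preceq$ for the ordering of symmetric matrices.

**THEOREM 3.** *Let Assumptions 1, 2, 3 and 5 hold, and let $m$ range over a bounded subset of the Sobolev space $H^s(\Omega)$, where $s>d/2$. There are weights $w_{bi}$ and numbers $v_b$, depending on $(X,U)$ but not on $m$ or $e$, with the following properties. Put $\xi_b=\sum_iw_{bi}e_i$ and $r_b=\sum_iw_{bi}m(X_i)-\bar m_b$. With probability tending to one, uniformly in $m$,*

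$$Z_b=\bar m_b+r_b+\xi_b,\qquad \hat v_b=v_b\qquad\text{for all }b.\tag{5}$$

*Moreover, for some $\epsilon_n\to0$, on a set of designs whose probability tends to one,*

$$\max_b\left|\frac{nv_b}{k^dV\{f(x_b)\}}-1\right|\le\epsilon_n,\qquad \sup_m\sum_b\frac{r_b^2}{v_b}\le\epsilon_n,\tag{6}$$

$$(1-\epsilon_n)\operatorname{diag}(v_b)\preceq\operatorname{cov}(\xi\mid X,U)\preceq\operatorname{diag}(v_b).\tag{7}$$

*Suppose in addition that the errors are Gaussian and $\gamma$ decays exponentially. Then, up to a total variation error tending to zero uniformly in $m$, the $Z_b$ are conditionally independent given $(X,U)$, and normal with means $\bar m_b$ and variances $\operatorname{var}(\xi_b\mid X,U)$.*

In particular, local polynomial regression can be improved without changing its kernel or its bandwidth.

**COROLLARY 1.** *Let $d=1$, let Assumptions 1, 2, 3 and 5 hold, and let $m$ have $p+1$ continuous derivatives on $[0,1]$, with $p$ odd. Let $\hat m_h$ be the local polynomial estimator of order $p$ computed from the points $(x_b,Z_b)$, with $h\asymp n^{-1/(2p+3)}$. Suppose that its kernel is a continuous, symmetric, compactly supported density, and let $K_p^*$ be the equivalent kernel. Then, for $0<x<1$,*

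$$\hat m_h(x)-m(x)=\frac{m^{(p+1)}(x)\,h^{p+1}}{(p+1)!}\int t^{p+1}K_p^*(t)\,dt+\Xi_n+o_p(h^{p+1}),$$

*where $E(\Xi_n\mid X,U)=0$ and*

$$\operatorname{var}(\Xi_n\mid X,U)=\frac{V\{f(x)\}}{nh}\int K_p^{*2}(t)\,dt\,\{1+o_p(1)\}.$$

*Proof.* Let $W_b$ be the local polynomial weights on the grid. Since $kh\to\infty$, the usual fixed design calculation (Fan & Gijbels, 1996) gives $\sum|W_b|=O(1)$ and $\sum W_b^2\sim(kh)^{-1}\int K_p^{*2}$. It also gives the stated bias for $\sum W_bm(x_b)$. Further, $\bar m_b-m(x_b)=O(k^{-2})=o(h^{p+1})$, and by (6),

$$\Big(\sum W_br_b\Big)^2\le\sum W_b^2v_b\sum r_b^2/v_b=o_p\{(nh)^{-1}\}.$$

Take $\Xi_n=\sum W_b\xi_b$ and apply (5) to (7). $\square$

This is the expansion in Theorem 1 of De Brabanter et al. (2018), with the same bias and with $V_0$ replaced by the strictly smaller $V$.

## 4. DATA-DRIVEN SMOOTHING

The amount of smoothing can also be chosen from the data. We use penalized blockwise Stein shrinkage (Cavalier & Tsybakov, 2001). Let $c_j=\prod_{l=1}^d\sin(\pi j_l/k)/(\pi j_l/k)$, with $0/0=1$, and put

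$$y_j=c_j^{-1}k^{-d}\sum_bZ_b\exp(-2\pi\mathrm ij^Tx_b),\qquad \hat v=k^{-2d}\sum_b\hat v_b .$$

Let $t_i=\ell(1+\delta)^i$. For each $i\ge1$ with $t_i\le k\delta$, define the shell $S_i=\{j\in\mathbb Z^d:t_{i-1}<\|j\|\le t_i\}$. The estimator $\hat m$ has Fourier coefficients $y_j$ for $\|j\|\le\ell$, coefficients

$$\left\{1-\frac{(1+\delta)\hat v|S_i|}{\sum_{j'\in S_i}|y_{j'}|^2}\right\}_+y_j,\qquad j\in S_i,$$

and all other coefficients zero. It depends only on the data and $U$.

Put $\bar V=\int_\Omega V\{f(x)\}\,dx$ and

$$\mathcal R_n=\min_{\Lambda>0}\left\{R^2\Lambda^{-2s}+\frac{\bar V\Lambda^d}{n}\int_{\mathbb R^d}(1-\|u\|^s)_+^2\,du\right\}.\tag{8}$$

This is the bound of Pinsker (1980) at noise variance $\bar V/n$. It is a constant multiple of $(\bar V/n)^{2s/(2s+d)}$.

**THEOREM 4.** *Let Assumptions 1 to 3 hold. Fix $s>d/2$, $R>0$ and $\epsilon>0$, and let $\|\cdot\|_2$ be the norm of $L_2(\Omega)$.*

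(i) *Under Assumption 5,*

$$\sup_{m\in\Theta(s,R)}\operatorname{pr}\{\|\hat m-m\|_2^2>(1+\epsilon)\mathcal R_n\}\to0 .$$

(ii) *For Gaussian errors,*

$$\inf_{\tilde m}\sup_{m\in\Theta(s,R)}\operatorname{pr}\{\|\tilde m-m\|_2^2>(1-\epsilon)\mathcal R_n\}\to1,$$

*where the infimum is over all estimators, including those that use $\gamma$, $\tau$, $f$, $s$ and $R$.*

In this sense, for Gaussian errors, not knowing the covariance, the design density and the smoothness costs nothing to first order.

## 5. EXAMPLES

We take $d=1$ and $\tau=0$, and consider the two types of correlation used in the simulations of De Brabanter et al. (2018).

The first is $\gamma(t)=\sigma^2\exp(-\alpha|t|)$. The calculation here is classical; see Aït-Sahalia & Mykland (2003) for randomly sampled diffusions. If the $D_i$ are the gaps between successive points, the Markov property gives $\sigma^2J_\Pi(1)=1+\sum_i\tanh(\alpha D_i/2)$. Hence

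$$I(\lambda)=\frac{\lambda^2}{\sigma^2}\int_0^\infty\tanh(\alpha u/2)\,e^{-\lambda u}\,du .$$

For $\alpha=\lambda$ we obtain $V/V_0=\{3(2\log2-1)\}^{-1}\approx0.86$.

The second is the quasi-periodic autoregression of order two, the stationary solution of $e''+\alpha e'+e=(2\alpha)^{1/2}\dot W$. It has $\sigma^2=1$, so $V_0(\lambda)\ge1/\lambda$. We claim that, for fixed $\lambda$,

$$V(\lambda)/V_0(\lambda)=O(\alpha),\qquad\alpha\to0 .$$

Call the interval $[6j,6j+6]$ good if each of $6j+[0,1]$, $6j+[2,3]$ and $6j+[4,5]$ contains a Poisson point. This has probability $(1-e^{-\lambda})^3$. In a good interval pick three such points $t_1,t_2,t_3$. The matrix with rows $(1,\cos t_i,\sin t_i)$ is invertible, because three distinct points of a circle are not collinear. By compactness, for small $\alpha$ there are uniformly bounded weights on the three points that sum to one and annihilate all solutions of $e''+\alpha e'+e=0$.

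The weighted sum of the errors is then $(2\alpha)^{1/2}$ times the Wiener integral of a bounded function over that interval. These sums have variance $O(\alpha)$, and they are uncorrelated across intervals. Since $J_\Pi(1)\ge(w^T1)^2/w^T\Sigma_\Pi w$ for every $w\neq0$, it follows that $J_\Pi(1)$ is at least a constant times $\alpha^{-1}$ times the number of good intervals. This proves the claim.

## 6. DISCUSSION

Assumption 3 excludes the Gaussian covariance function and spectral densities with zeros, and Assumption 2 excludes long-range dependence. Conditions of the type of Assumption 3 also appear in work on the screening effect in kriging (Stein, 2011).

For $d\ge3$, Theorem 2 leaves open the range $d/2<s\le d^2/4$. Theorems 3 and 4 have no such gap. The randomizations in Theorem 2 use the true covariance. The transformation in Theorem 3 does not, but it reproduces the efficient variances only up to a factor $1+o(1)$.

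The sequences $\ell$ and $\delta$ were chosen to work for all covariances in the class at once. We have not studied their finite-sample performance.

---

# Supplementary material

The letters $C$ and $c$ denote positive constants that may change from line to line. In Lemmas A, B and C they do not depend on $\tau\ge0$. The identity matrix is $\mathrm{Id}$.

## 1. PROOF OF THEOREM 1

For a vector $v$ indexed by $\Pi$, put $\tilde v(\omega)=\sum_yv_y\exp(\mathrm i\omega^Ty)$. Then $v^T\Sigma_\Pi v\ge(2\pi)^{-d}\int g|\tilde v|^2$, so $\Sigma_\Pi$ is invertible. If $\phi$ is continuous with integrable Fourier transform $\hat\phi$, then $v^T\phi_\Pi=(2\pi)^{-d}\int\hat\phi\,\tilde v$. The Cauchy–Schwarz inequality gives

$$J_\Pi(\phi)=\sup_v\frac{(v^T\phi_\Pi)^2}{v^T\Sigma_\Pi v}\le(2\pi)^{-d}\int\frac{|\hat\phi|^2}{g}.\tag{S1}$$

Fix a real even function $\chi$ whose Fourier transform is smooth, compactly supported and equal to one for $\|\omega\|\le2\pi$. Write $\chi_x=\chi(\cdot-x)$. Call a real function $\phi$ *slow* if it is a polynomial, or a trigonometric polynomial with frequencies $\|\omega\|\le2\pi$. Then $\phi=\int\phi(x)\chi_x\,dx$, so

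$$J_\Pi(\phi)=\iint\phi(x)\phi(x')\mathcal K_\Pi(x,x')\,dx\,dx',\qquad \mathcal K_\Pi(x,x')=(\chi_x)_\Pi^T\Sigma_\Pi^{-1}(\chi_{x'})_\Pi .$$

We need two lemmas. The first uses commutators in the manner of Combes & Thomas (1973). It measures them in the norm defined by $\Sigma_\Pi$, so no lower bound on eigenvalues is needed.

**LEMMA A.** *Let $g$ be even and integrable and satisfy Assumption 4. There is a bounded even function $\Psi$, depending only on $g$ and decaying faster than every power, with the following property. For every finite $\Pi$ and every $y\notin\Pi$,*

$$\mathcal K_{\Pi\cup\{y\}}(x,x')-\mathcal K_\Pi(x,x')=\zeta(x)\zeta(x')$$

*for a function $\zeta$ with $|\zeta(x)|\le\Psi(x-y)$. Hence $J_{\Pi\cup\{y\}}(\phi)-J_\Pi(\phi)=(\int\zeta\phi)^2$ for slow $\phi$.*

*Proof of Lemma A.* Translate so that $y=0$. Write $\Pi'=\Pi\cup\{0\}$ and $\Sigma=\Sigma_{\Pi'}$. Let $u$ be the coordinate vector of the point $0$, scaled so that $u^T\Sigma^{-1}u=1$. By block inversion, $\Sigma^{-1}$ exceeds $\Sigma_\Pi^{-1}$, padded with zeros, by $\Sigma^{-1}uu^T\Sigma^{-1}$. The identity therefore holds with $\zeta(x)=u^T\Sigma^{-1}(\chi_x)_{\Pi'}$.

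Fix a coordinate $l$. Let $D$ be the diagonal matrix of the $l$th coordinates of the points, and put $\mathcal D(A)=AD-DA$. For $j\ge1$, the matrix $\mathcal D^j(\Sigma)$ has entries $(t'_l-t_l)^j\gamma(t-t')$. Assumption 4 gives $|\partial_l^jg|\le C_jg$. Hence

$$|v^T\mathcal D^j(\Sigma)v'|\le(2\pi)^{-d}\int|\partial_l^jg|\,|\tilde v|\,|\tilde v'|\le C_j(v^T\Sigma v)^{1/2}(v'^T\Sigma v')^{1/2}.$$

The map $\mathcal D$ obeys the product rule, and $\mathcal D(\Sigma^{-1})=-\Sigma^{-1}\mathcal D(\Sigma)\Sigma^{-1}$. So $\mathcal D^j(\Sigma^{-1})$ is a fixed linear combination of products $\Sigma^{-1}\mathcal D^{j_1}(\Sigma)\Sigma^{-1}\cdots\mathcal D^{j_i}(\Sigma)\Sigma^{-1}$. It follows that

$$\|\Sigma^{1/2}\mathcal D^j(\Sigma^{-1})\Sigma^{1/2}\|\le C_j',\qquad j\ge0 .$$

Since $u^TD=0$, we have $u^T\Sigma^{-1}D^j=u^T\mathcal D^j(\Sigma^{-1})$. Expanding $x_l^r\,\mathrm{Id}=\{D+(x_l\,\mathrm{Id}-D)\}^r$ gives

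$$x_l^r\zeta(x)=\sum_{j=0}^r\binom rju^T\mathcal D^j(\Sigma^{-1})(\psi_{r-j})_{\Pi'},\qquad \psi_j(t)=(x_l-t_l)^j\chi(t-x).$$

The modulus of $\hat\psi_j$ is bounded, compactly supported and free of $x$. By (S1), $\|\Sigma^{-1/2}(\psi_j)_{\Pi'}\|\le C_j''$. Also $\|\Sigma^{-1/2}u\|=1$. Therefore $|\zeta(x)|\le C_r\langle x\rangle^{-r}$ for every integer $r\ge0$, and we take $\Psi(x)=\inf_rC_r\langle x\rangle^{-r}$. $\square$

**LEMMA B.** *Under the conditions of Lemma A there is a function $I$, with $I(0)=0$ and $|I(\lambda)-I(\lambda')|\le C|\lambda-\lambda'|$, for which the following holds. If $\Pi$ is a Poisson process with bounded, compactly supported intensity $\mu$, and $\phi$ is slow, then*

$$\Big|EJ_\Pi(\phi)-\int I(\mu)\phi^2\Big|\le C\iint\Big[|\mu(y+t)-\mu(y)|\,\phi(y+t)^2+\mu(y)\{\phi(y+t)-\phi(y)\}^2\Big]\Psi(t)\,dy\,dt.\tag{S2}$$

*Proof of Lemma B.* Put $\mathcal K_\mu=E\mathcal K_\Pi$. Processes with intensities $\mu$ and $\mu'$ can both be obtained by adding points to a process with intensity $\min(\mu,\mu')$. Adding these points one at a time and using Lemma A gives

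$$|\mathcal K_\mu(x,x')-\mathcal K_{\mu'}(x,x')|\le\int|\mu(y)-\mu'(y)|\,\Psi(x-y)\Psi(x'-y)\,dy.\tag{S3}$$

With $\mu'=0$, the right side also bounds $E|\mathcal K_\Pi(x,x')|$, which justifies Fubini's theorem below.

By (S3), $\mathcal K_\mu$ extends to all bounded $\mu\ge0$ as the limit over truncations to large balls. The limit does not depend on the centre of the balls, and (S3) remains valid. For a constant intensity $\lambda$, therefore, $\mathcal K_\lambda(x,x')$ depends only on $x-x'$. Define $I(\lambda)=\int\mathcal K_\lambda(x,x')\,dx'$. It is Lipschitz by (S3).

By symmetry of $\mathcal K_\mu$,

$$EJ_\Pi(\phi)=\iint\phi(x)^2\mathcal K_\mu(x,x')\,dx'\,dx-\frac12\iint\{\phi(x)-\phi(x')\}^2\mathcal K_\mu(x,x')\,dx'\,dx .$$

In the first term apply (S3), for each $x$, with $\mu'$ equal to the constant $\mu(x)$. In the second apply (S3) with $\mu'=0$, together with

$$\{\phi(x)-\phi(x')\}^2\le2\{\phi(x)-\phi(y)\}^2+2\{\phi(x')-\phi(y)\}^2 .$$

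These give the two terms of (S2). $\square$

*Proof of Theorem 1.* Under Assumption 4, take $\phi=1$ and $\mu=\lambda1_{[0,L]^d}$ in (S2). This gives $|L^{-d}EJ_{\Pi_L}(1)-I(\lambda)|\le C\lambda/L$.

Under Assumption 3, convolve $\log g$ with a narrow, smooth, even, compactly supported density. For any $\eta>0$ this produces a spectral density $g^\eta$ that satisfies Assumption 4 and $|\log g-\log g^\eta|\le\eta$. Then, for all $\Pi$ and $\tau$,

$$e^{-\eta}J_\Pi^\eta\le J_\Pi\le e^\eta J_\Pi^\eta.\tag{S4}$$

Letting $\eta\to0$ shows that $I(\lambda)$ exists, is continuous and is at most $C\lambda$. The convergence in $L$ is uniform over $\tau\ge0$ and bounded $\lambda$.

We record a consequence for later use. Let $I_t$ denote $I$ with nugget $\tau^2+t$. Monotone convergence at fixed $L$, the uniformity just noted, and Dini's theorem give

$$I_t\to I\quad\text{locally uniformly as }t\downarrow0.\tag{S5}$$

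It remains to prove positivity and the strict inequality. Extend $\Pi_L$ to a Poisson process $\Pi$ on $\mathbb R^d$. For $y\in\Pi_L$ put

$$b_y=\sum_{y'\in\Pi,\,y'\ne y}\gamma(y-y')-\lambda\int\gamma,\qquad w_y=1-\epsilon b_y .$$

Write $\Sigma=\Sigma_{\Pi_L}$. We use Mecke's formula (Last & Penrose, 2017, Ch. 4): given points at specified locations, the remaining points again form the same Poisson process. Given a point at $y$, the variable $b_y$ has mean zero and variance $\lambda\int\gamma^2$. Given points at $y$ and $y'$, its second moment is $\gamma(y-y')^2+\lambda\int\gamma^2$. Hence $E(w^T1)=\lambda L^d$, and

$$L^{-d}E(1^T\Sigma1)\to\lambda^2V_0(\lambda),\qquad L^{-d}E(b^T\Sigma1)\to\lambda^2\int\gamma^2,\qquad L^{-d}E(b^T\Sigma b)\le C .$$

For every real $u$, $J_{\Pi_L}(1)\ge2u\,w^T1-u^2w^T\Sigma w$. Take expectations, let $L\to\infty$ and maximize over $u$. This gives $I(\lambda)>0$ and

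$$V(\lambda)\le V_0(\lambda)-2\epsilon\int\gamma^2+C\epsilon^2 .$$

Since $g>0$, we have $\int\gamma^2>0$. A small $\epsilon>0$ completes the proof. $\square$

## 2. PROOF OF THEOREM 2

The following lemma is also used for Theorems 3 and 4. Let $B\subseteq n^{1/d}\Omega$ be an axis-parallel cube of side $L\ge1$. Put $\Pi=\{T_1,\dots,T_n\}\cap B$ and $\mu(t)=f(n^{-1/d}t)1_B(t)$. Let $\mathcal V$ be one of two spaces:

(a) the polynomials of degree at most $q$, in which case we put $M=L$;

(b) the real trigonometric polynomials with frequencies $2\pi j/L$, $\|j\|\le N$, where $1\le N\le L$, in which case we put $M=L/N$.

Let $\omega_f$ be the modulus of continuity of $f$, and define

$$\Delta=\sup\Big\{\Big|J_\Pi(\phi)-\int_BI(\mu)\phi^2\Big|:\ \phi\in\mathcal V,\ \int_B\phi^2=1\Big\}.$$

**LEMMA C.** *Under Assumption 1 and the conditions of Lemma A, for $0<\epsilon\le1$,*

$$\operatorname{pr}\big[\Delta>C\{M^{-1}+\omega_f(n^{-1/d})+n^{-1/2}\}+\epsilon\big]\le2\dim(\mathcal V)\exp(-c\,\epsilon^2M^d).$$

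*Under Assumptions 1 to 3, if $M^d/\log n\to\infty$, then $\operatorname{pr}(\Delta>\epsilon)=o(n^{-1})$ for each fixed $\epsilon>0$, uniformly in $\tau$ and in the position of $B$.*

*Proof of Lemma C.* Let $\phi\in\mathcal V$ with $\int_B\phi^2=1$. For a fixed exponent $r$ and all $t$,

$$\sup_{y\in B}\phi(y+t)^2\le\frac{C\langle t\rangle^r}{M^d},\qquad \int_B\{\phi(y+t)-\phi(y)\}^2dy\le\frac{C\langle t\rangle^r}{M^2},\qquad \int_{B\triangle(B+t)}\phi^2\le\frac{C\langle t\rangle^r}{M}.\tag{S6}$$

In case (a) these follow by scaling and equivalence of norms. In case (b) the first follows from the Cauchy–Schwarz inequality and the second from Parseval's identity. For the third, cover $B\triangle(B+t)$ by $2d$ slabs of width at most $\|t\|$. The integral of $\phi^2$ over each cross-section is at most $(2N+1)/L$.

We also have

$$|\mu(x)-\mu(x-t)|\le\langle t\rangle\,\omega_f(n^{-1/d})1_B(x)+C\,1_{B\triangle(B+t)}(x).$$

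So the right side of (S2) is at most $C\{M^{-1}+\omega_f(n^{-1/d})\}$.

By Lemma A, adding a point $y\in B$ to any finite set increases $J(\phi)$ by an amount between $0$ and

$$Q_y(\phi)=C\int\Psi(t)\phi(y+t)^2\,dt .$$

By (S6), $Q_y(\phi)\le CM^{-d}$ and $\int_BQ_y(\phi)\,dy\le C$. Since $T_i$ has density at most $C/n$, it follows that $E\{Q_{T_i}(\phi)1(T_i\in B)\}\le C/n$. Replacing $n$ by an independent Poisson sample size with mean $n$ turns $\Pi$ into a Poisson process with intensity $\mu$. It changes the sample size by at most $n^{1/2}$ on average, so it changes $EJ_\Pi(\phi)$ by at most $Cn^{-1/2}$.

It remains to bound the fluctuations. Let $G$ be the matrix of $J_\Pi$ in an orthonormal basis of $\mathcal V\subset L_2(B)$, and let $G^{(i)}$ be the same matrix with $T_i$ deleted. Let $E_i$ denote expectation given $T_1,\dots,T_i$, and put $A_i=E_i(G-G^{(i)})$. Then

$$0\preceq A_i\preceq CM^{-d}\,\mathrm{Id},\qquad E_{i-1}A_i\preceq Cn^{-1}\mathrm{Id}.$$

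Because $G^{(i)}$ does not involve $T_i$, the martingale differences of $G$ are $A_i-E_{i-1}A_i$. Their norms are at most $CM^{-d}$. Their conditional second moments sum to at most $\sum_iE_{i-1}A_i^2\preceq CM^{-d}\,\mathrm{Id}$.

We now use the matrix Freedman inequality (Tropp, 2011, Theorem 1.2). Suppose that a symmetric matrix martingale starts at zero, and that its differences and its predictable quadratic variation have norms at most $\varrho$. Then its norm exceeds $\epsilon$ with probability at most twice its dimension times $\exp\{-\epsilon^2/(2\varrho+2\varrho\epsilon/3)\}$. Taking $\varrho=CM^{-d}$ proves the first statement. The second follows from the first and (S4), since $\dim(\mathcal V)\le Cn$. $\square$

*Proof of Theorem 2.* For a function $\phi$ on $\Omega$, write $J_n(\phi)=\phi_X^T\Sigma^{-1}\phi_X$, where $\Sigma=\operatorname{cov}(e\mid X)$. Put $\beta=\min(1/2,1/d)$, so that $s>d/(4\beta)$ and $s>d\beta$. Fix $\vartheta$ with $1/(2s)<\vartheta<1/d$. Let $N_i=2^in^{1/(2s+d)}$ for $i=0,\dots,i^*$, where $N_{i^*}\asymp n^\vartheta$. Let $\mathcal V_i$ be the real trigonometric polynomials on $\Omega$ with $\|j\|\le N_i$.

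*Step 1: truncation.* Let $m^*$ be the projection of $m$ on $\mathcal V_{i^*}$ and put $r=m-m^*$. Then $n\|r\|_2^2\le Cn^{-c}$ uniformly in $m$. Replacing $m$ by $m^*$ in (4) therefore costs $o(1)$ in total variation. The same is true in (1) if $J_n(r)\to0$ in probability, uniformly in $m$. There are three cases.

If $\tau>0$, then $EJ_n(r)\le C\tau^{-2}n\|r\|_2^2\to0$.

If $\tau=0$ and $s\ge d$, multiply the periodic function $r$ by a smooth compactly supported function equal to one on $\Omega$, and rescale by $n^{1/d}$. Then (S1) and $1/g\le C\langle\omega\rangle^{2s}$ give $J_n(r)\le C(n\|r\|_2^2+n^{1-2s/d}R^2)\to0$.

If $\tau=0$ and $s<d$, let $h_i$ be the smaller of 1 and the distance from $T_i$ to its nearest neighbour. Take a smooth function $\psi$ supported in $\|t\|<1/2$ with $\psi(0)=1$. The function $\sum_ir(X_i)\psi\{(t-T_i)/h_i\}$ takes the values $r(X_i)$ at the $T_i$, and its terms have disjoint supports. Since $1/g\le C\langle\omega\rangle^{2d}$, inequality (S1) gives

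$$J_n(r)\le C\sum_ir(X_i)^2h_i^{-d}.$$

Now $\operatorname{pr}(h_i^d<u\mid X_i)\le Cu$ for $u\le1$. So $\min_ih_i^d\ge n^{-2}$ with probability tending to one, and $E\{\min(h_i^{-d},n^2)\mid X_i\}\le C\log n$. Thus $J_n(r)=O_p(n\|r\|_2^2\log n)\to0$.

*Step 2: comparison.* We adapt the two-level triangular construction of Reiß (2008). Choose a basis of $\mathcal V_{i^*}$ that is orthonormal for the inner product $n\int I(f)\phi\phi'$ and is adapted to the nested spaces $\mathcal V_i$. Let $\theta=(\theta_{[0]},\dots,\theta_{[i^*]})$ be the coordinates of $m^*$, split into the corresponding blocks. For $i\ge1$, $\|\theta_{[i]}\|$ is at most the distance from $m^*$ to $\mathcal V_{i-1}$, so $\|\theta_{[i]}\|\le Cn^{1/2}N_i^{-s}$. The truncated white noise experiment has a sufficient statistic with law $\mathcal N(\theta,\mathrm{Id})$.

Let $G$ be the matrix of $J_n$ in this basis. By Lemma C, with probability tending to one, for every $i$ the submatrix of $G$ belonging to $\mathcal V_i$ is within

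$$\epsilon_i=C(\log n)^{1/2}(N_i^d/n)^\beta$$

of the identity in operator norm. Here $\max_i\epsilon_i\to0$. Fix such a design.

Write $G=\Gamma^T\Gamma$, where $\Gamma$ is block upper triangular with symmetric positive definite diagonal blocks. With the subscript $<i$ denoting the blocks before $i$,

$$\Gamma_{<i,i}=(\Gamma_{<i,<i}^T)^{-1}G_{<i,i},\qquad \Gamma_{ii}^2=G_{ii}-\Gamma_{<i,i}^T\Gamma_{<i,i}.$$

So the $i$th column block of $\Gamma-\mathrm{Id}$ has norm at most $C\epsilon_i$. Put $\tilde\Gamma=\operatorname{diag}(\Gamma_{00},\mathrm{Id})$. Since $s>d\beta$ and $n=N_0^{2s+d}$,

$$\|(\Gamma-\tilde\Gamma)\theta\|\le C\sum_{i\ge1}\epsilon_in^{1/2}N_i^{-s}\le C\epsilon_0N_0^{d/2}.$$

Given the design, the truncated regression experiment has a sufficient statistic $S$ with law $\mathcal N(\Gamma\theta,\mathrm{Id})$. Then $\tilde\Gamma^{-1}S$ is also sufficient. It is normal with mean $\theta+\tilde\Gamma^{-1}(\Gamma-\tilde\Gamma)\theta$ and covariance $\operatorname{diag}(G_{00}^{-1},\mathrm{Id})$. By the formula for the Kullback–Leibler divergence of normal laws, its total variation distance from $\mathcal N(\theta,\mathrm{Id})$ is at most

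$$C\{\|(\Gamma-\tilde\Gamma)\theta\|+\|G_{00}-\mathrm{Id}\|_F\}\le C\epsilon_0N_0^{d/2}=C(\log n)^{1/2}N_0^{d/2-2s\beta}\to0 .$$

The law of the design is free of $m$, so an independent design can be adjoined to (4) without changing that experiment. This proves equivalence in both directions.

*Step 3: the converse.* Let $s\le d/2$ and $m_n(x)=c\,\psi\{n^{1/d}(x-x_0)\}$, where $x_0$ is the centre of $\Omega$. Its squared Sobolev norm is at most $Cc^2n^{2s/d-1}$, so $m_n\in\Theta(s,R)$ for small $c$. Consider the likelihood ratio of $m_n$ to $0$, under $m=0$. In (4) its law converges to a nondegenerate lognormal law. In (1) it equals one whenever the design misses the support of $m_n$, an event whose probability is bounded away from zero. Asymptotically equivalent binary experiments have the same limit laws for the likelihood ratio (Le Cam & Yang, 2000). A lognormal law has no atom, so equivalence fails. $\square$

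## 3. PROOF OF THEOREM 3

*Step 1: the design.* With probability tending to one, the design has three properties. Every unit cube contains at most $C\log n$ of the $T_i$. The bound of Assumption 5 holds. Finally, $|P_z|\ge cn\ell^{-d}$ for all $z$.

The first property follows from a binomial tail bound. For the third, $|P_z|$ is a sum of indicators over pairs, and each indicator has conditional mean at most $C/n$ given either point. So $|P_z|$ has variance at most $Cn$, while its mean is at least $2cn\ell^{-d}$. Chebyshev's inequality and a union bound over the $O(\ell^{2d})$ values of $z$ suffice. We work with such designs from now on.

*Step 2: the rounding.* Let $u_z$ be the average of $\sigma^2-\gamma(T_i-T_j)$ over $P_z$. It depends only on the design. If $m=0$, then $\hat u_z=e^TA_ze$ has conditional mean $u_z$. Each index occurs in at most $C\log n$ pairs of $P_z$, so

$$\|A_z\|_F^2\le Cn(\log n)^2|P_z|^{-2}\le n^{-1+o(1)} .$$

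By Assumption 5, $\max_z|\hat u_z-u_z|\le n^{-1/4}$ with probability tending to one.

For general $m$, Sobolev embedding gives a uniform Hölder condition. Thus $|m(X_i)-m(X_j)|\le n^{-c}$ on every $P_z$, and the presence of $m$ changes $\hat u_z^{1/2}$ by at most $n^{-c}$. Hence, for a smaller $c$, $\max_z|\hat u_z-u_z|\le n^{-c}$ with probability tending to one, uniformly in $m$.

Given the data, the probability that $\hat u_z$ and $u_z$ are rounded differently is at most $\ell^{d+1}|\hat u_z-u_z|$. The sum over $z$ tends to zero. So with probability tending to one, $\hat\Sigma_b=\Sigma_b^0$ for all $b$, where $\Sigma_b^0$ is built in the same way from the rounded $u_z$. Define

$$w_b=(\Sigma_b^0)^{-1}F_b\{F_b^T(\Sigma_b^0)^{-1}F_b\}^{-1}\varepsilon_1,\qquad v_b=w_b^T\Sigma_b^0w_b,$$

and put $w_{bi}=0$ outside the core of $\Omega_b$. The inverses exist with probability tending to one by Steps 3 and 4. This proves (5).

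*Step 3: the working covariance.* Let $\Sigma_b$ be the true covariance matrix in the core of $\Omega_b$. By Assumption 2, for every value of $U$, the $(i,j)$ entry of $\Sigma_b^0-\Sigma_b-\delta\,\mathrm{Id}$ has modulus at most

$$C\ell^{-d-a}+C\min\big(\ell^{-a},\langle T_i-T_j\rangle^{-d-a}\big).$$

A core contains at most $C\ell^d\log n$ points. The absolute row sums are therefore at most $C\ell^{-a^2/(d+a)}\log n$. Distinct cores are at least $\ell'^{1/2}$ apart, so the matrix of covariances between distinct cores has absolute row sums at most $C\ell^{-a/2}\log n$. For large $n$ both matrices thus have operator norm at most $\delta^2$. In particular,

$$\Sigma_b+(\delta/2)\,\mathrm{Id}\preceq\Sigma_b^0\preceq\Sigma_b+2\delta\,\mathrm{Id},\qquad \|w_b\|^2\le2v_b/\delta.\tag{S7}$$

*Step 4: the variances.* Apply Lemma C in case (a) to each of the at most $n$ cores, with nuggets $\tau^2$ and $\tau^2+2\delta$. A core fills a fraction $1-o(1)$ of its cell, $I\circ f$ is uniformly continuous, and (S5) holds. Hence, with probability tending to one and uniformly in $b$, both $F_b^T\Sigma_b^{-1}F_b$ and $F_b^T(\Sigma_b+2\delta\,\mathrm{Id})^{-1}F_b$ equal

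$$nk^{-d}\big[I\{f(x_b)\}\,\mathrm{Id}+o(1)\big].$$

By (S7), so does $F_b^T(\Sigma_b^0)^{-1}F_b$. This gives the first part of (6).

By Step 3, the covariance matrix of the errors in all cores lies between the block diagonal matrices with blocks $\Sigma_b-\delta^2\mathrm{Id}$ and $\Sigma_b^0$. The upper bound in (7) follows at once. For the lower bound, $F_b^Tw_b=\varepsilon_1$, so the Gauss–Markov theorem and (S7) give

$$w_b^T(\Sigma_b-\delta^2\mathrm{Id})w_b\ge\varepsilon_1^T(F_b^T\Sigma_b^{-1}F_b)^{-1}\varepsilon_1-2\delta v_b=\{1-o(1)\}v_b .$$

*Step 5: the bias.* Since $F_b^Tw_b=\varepsilon_1$, $r_b$ vanishes when $m$ is a polynomial of degree at most $q$. By (S7) and $v_b\asymp\ell^{-d}$, we have $\sum_i|w_{bi}|\le C\log n$.

Choose $s'$ with $d/2<s'<\min(s,q+1)$. On the unit cube, the $H^{s'}$ distance of a function from the polynomials of degree at most $q$ is bounded by a constant times its Slobodeckij seminorm $|\cdot|_{H^{s'}}$ (Dupont & Scott, 1980). Sobolev embedding and scaling then give

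$$r_b^2\le C(\log n)^2k^{d-2s'}|m|^2_{H^{s'}(\Omega_b)} .$$

The squared seminorms sum to at most $|m|^2_{H^{s'}(\Omega)}\le C$. Hence $\sum_br_b^2/v_b\le Cnk^{-2s'}(\log n)^2$. This tends to zero because $k=n^{1/d-o(1)}$, and (6) is proved.

Finally, suppose that $\gamma$ decays exponentially. By (7) and (S7), the correlation of $\xi_b$ and $\xi_{b'}$ for $b\ne b'$ is at most $Cn\exp(-c\ell^{1/2})\log n$ in modulus. This is smaller than every power of $1/n$, so the correlation matrix of $\xi$ is within $o(1)$ of the identity in Frobenius norm. For Gaussian errors, this fact, (5), (6) and the Kullback–Leibler formula give the total variation statement. $\square$

## 4. PROOF OF THEOREM 4

Let $\Lambda\asymp n^{1/(2s+d)}$ be the minimizer in (8). Direct calculation gives

$$\mathcal R_n=\frac{\bar V\Lambda^d}{n}\int(1-\|u\|^s)_+\,du,\qquad R^2=\frac{\bar V\Lambda^{2s+d}}{n}\int\|u\|^s(1-\|u\|^s)_+\,du.\tag{S8}$$

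*Proof of part* (i). All estimates are uniform in $m$. By Theorem 3 we may replace $Z_b$ and $\hat v_b$ by the right sides of (5). We condition on $(X,U)$, for a design satisfying (6), (7), (S7) and the bound of Assumption 5. Then $\hat v\sim\bar V/n$. Write $y_j=\theta_j'+\eta_j$, where $\theta_j'$ comes from $\bar m_b+r_b$ and $\eta_j$ comes from $\xi_b$.

Let $m^\circ$ be the part of $m$ with frequencies $\|j\|_\infty<k/2$. The average of $\exp(2\pi\mathrm ij^Tx)$ over $\Omega_b$ is $c_j\exp(2\pi\mathrm ij^Tx_b)$. By discrete orthogonality, $m^\circ$ contributes exactly $\theta_j$ to $\theta_j'$. For $\|j\|\le k\delta$ we have $1\le c_j^{-2}\le1+C\delta^2$. The inequalities of Bessel and Jensen, with (6), give

$$\sum_{\|j\|\le k\delta}|\theta_j'-\theta_j|^2\le C\Big(\|m-m^\circ\|_2^2+k^{-d}\sum_br_b^2\Big)=o(n^{-1}).$$

The frequencies beyond the last shell contribute $O\{(k\delta)^{-2s}\}=o(n^{-1})$ to the loss. Those with $\|j\|\le\ell$ contribute $O_p(\ell^d/n)$. All these terms are negligible against $\mathcal R_n$, so it suffices to bound the loss in estimating $\theta'$ on the shells.

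For the shell $S_i$ put

$$\alpha_i=\sum_{j\in S_i}|\theta_j'|^2,\qquad \beta_i=\sum_{j\in S_i}|\eta_j|^2,\qquad \pi_i=\operatorname{Re}\sum_{j\in S_i}\overline{\theta_j'}\,\eta_j,\qquad \nu_i=(1+\delta)\hat v|S_i| .$$

By (7), $(1-\epsilon_n)\hat v\le E|\eta_j|^2\le(1+C\delta^2)\hat v$, and $\pi_i$ has mean zero and variance at most $C\hat v\alpha_i$. By (S7), the linear map from $e$ to $\eta$ has squared norm at most $Cn^{-1}\log n$. So $\beta_i$ is a quadratic form in $e$ whose matrix has squared Frobenius norm at most $C|S_i|n^{-2}(\log n)^2$.

There are $O\{(\log n)^2\}$ shells, and $|S_i|\ge\delta\ell-1$ exceeds every power of $\log n$. By Assumption 5 and Chebyshev's inequality, with probability tending to one and simultaneously for all $i$,

$$\{1-o(1)\}\nu_i\le\beta_i\le(1-\delta^2)\nu_i,\qquad |\pi_i|\le\delta^2(\alpha_i\nu_i)^{1/2}.\tag{S9}$$

Drop the index $i$, and put $\hat\alpha=(\alpha+2\pi+\beta-\nu)_+$, where $\pi$ now stands for $\pi_i$. The shrinkage factor on the shell is $\varrho=\hat\alpha/(\hat\alpha+\nu)$. By (S9), $0\le\hat\alpha\le2\alpha$ and $|\hat\alpha-\alpha|=o(1)(\alpha+\nu)$. Thus $(\hat\alpha-\alpha)^2\le o(1)\,\alpha(\alpha+\nu)$ and $\hat\alpha+\nu\sim\alpha+\nu$. The loss on the shell is

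$$(1-\varrho)^2\alpha+\varrho^2\beta-2\varrho(1-\varrho)\pi\le(1+\delta^2)\{(1-\varrho)^2\alpha+\varrho^2\nu\},$$

and

$$(1-\varrho)^2\alpha+\varrho^2\nu=\frac{\alpha\nu}{\alpha+\nu}+\frac{\nu^2(\hat\alpha-\alpha)^2}{(\hat\alpha+\nu)^2(\alpha+\nu)}=\{1+o(1)\}\frac{\alpha\nu}{\alpha+\nu}.$$

The ratio $\alpha_i\nu_i/(\alpha_i+\nu_i)$ is the minimum of $(1-\varrho)^2\alpha_i+\varrho^2\nu_i$ over all $\varrho$. We bound it by the value at $\varrho_i=\{1-(t_{i-1}/\Lambda)^s\}_+$. Then

$$\sum_i(1-\varrho_i)^2\alpha_i\le\{R\Lambda^{-s}+o(n^{-1/2})\}^2,\qquad \sum_i\varrho_i^2\nu_i\le\{1+o(1)\}\frac{\bar V\Lambda^d}{n}\int(1-\|u\|^s)_+^2\,du .$$

The total is at most $\{1+o(1)\}\mathcal R_n$. $\square$

*Proof of part* (ii). We modulate Pinsker's least favourable prior by the local noise level. Fix a small $\eta>0$. Since $V\circ f$ is continuous and positive, there is a real trigonometric polynomial $\varphi$ with

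$$\varphi^2\le(1-\eta)V(f)\ \text{ on }\Omega,\qquad \int\varphi^2\ge(1-2\eta)\bar V .$$

To obtain it, multiply $(1-3\eta/2)^{1/2}V(f)^{1/2}$ by a cutoff that vanishes at the boundary, and approximate uniformly.

Let $\phi_j(x)=\cos(2\pi j^Tx)+\sin(2\pi j^Tx)$, which form an orthonormal system. Take the prior

$$m=\varphi\,\upsilon,\qquad \upsilon=\sum_{\eta\Lambda\le\|j\|<\Lambda}\upsilon_j\phi_j,$$

where the $\upsilon_j$ are independent centred normal variables with variances $n^{-1}\{(\Lambda/\|j\|)^s-1\}$.

The field $\upsilon$ is stationary, so its complex Fourier coefficients are uncorrelated. Since $\varphi$ has fixed degree, the squared Sobolev norm of $m$ has mean

$$\{1+o(1)\}\int\varphi^2\,\sum_j\|j\|^{2s}\operatorname{var}(\upsilon_j)\le\{1-\eta+o(1)\}R^2,$$

by (S8). A nonnegative Gaussian quadratic form has variance at most twice its mean times its largest eigenvalue. Here that eigenvalue is $O(\Lambda^{2s}/n)=o(1)$. So the prior probability of $\Theta(s,R)$ tends to one.

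Every $m$ in the support of the prior is a trigonometric polynomial of degree at most $\Lambda+O(1)$. By Lemma C, with probability tending to one, for all such $m$,

$$J_n(\varphi\upsilon)\le\{1+o(1)\}\,n\int I(f)\varphi^2\upsilon^2\le n\sum_j\upsilon_j^2 .$$

The posterior law of the $\upsilon_j$ is then normal with covariance at least $n^{-1}\operatorname{diag}\{1-(\|j\|/\Lambda)^s\}$. Let $\upsilon'$ be the centred Gaussian field whose coefficients have this diagonal covariance.

By the inequality of Anderson (1955), shifting a centred normal law or increasing its covariance cannot increase the probability of a symmetric convex set. So for any estimator, the posterior probability that $\|\tilde m-m\|_2^2\le(1-\epsilon)\mathcal R_n$ is at most

$$\operatorname{pr}\{\|\varphi\upsilon'\|_2^2\le(1-\epsilon)\mathcal R_n\}.$$

By stationarity and (S8),

$$E\|\varphi\upsilon'\|_2^2=\frac1n\int\varphi^2\sum_{\eta\Lambda\le\|j\|<\Lambda}\{1-(\|j\|/\Lambda)^s\}\ge\{1-C\eta-o(1)\}\mathcal R_n,$$

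where $C$ depends only on $s$ and $d$. The variance of $\|\varphi\upsilon'\|_2^2$ is $O(\mathcal R_n/n)=o(\mathcal R_n^2)$. If $C\eta<\epsilon$, the last probability therefore tends to zero.

Thus, under the prior, the loss exceeds $(1-\epsilon)\mathcal R_n$ with probability tending to one, uniformly over estimators. The prior mass outside $\Theta(s,R)$ tends to zero, so the same holds for the supremum over $\Theta(s,R)$. $\square$
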